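# Constant Weights Suffice at Infinity: An Index–Dimension Alternative for Nonconvex Multiobjective Optimization on Unbounded Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On an unbounded feasible set, homotopy methods for multiobjective optimization are obstructed by solutions at infinity, whose weights may change from term to term. We prove that only constant weights matter for the existence of KKT points. Suppose that the $p$ objectives and the constraints are $C^2$, that the Mangasarian–Fromovitz condition holds, and that the maximum of the objectives is bounded below. No convexity is assumed. Then, for some $d\le p-1$, there is a set of weights of dimension at least $d$, each of which has a KKT point or a constant-weight solution at infinity, with finite weighted value and Morse index at most $d$. A corresponding alternative holds for every change in the homology of the common sublevel sets. The bounds on index and dimension are sharp, and KKT points cannot be replaced by weak efficient solutions. For $C^3$ data we also construct a probability-one homotopy in the weight simplex. Each of its limit weights yields a KKT point or an asymptotically stationary sequence with that constant weight.

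**Keywords:** Multiobjective Optimization; Unbounded Feasible Set; Solution at Infinity; Weighted Sum; Morse Index; Homotopy Method

## 1. Introduction

Models in economics, engineering design and resource allocation often have several criteria and no a priori bound on the decision variables. For such models, even the existence of a Karush–Kuhn–Tucker (KKT) point depends on the behaviour of the data at infinity. We study the problem

$$
(MOP)\qquad \min f(x)\quad \text{s.t.}\quad g(x)\le 0,\quad x\in R^n,
$$

where $f:R^n\to R^p$ and $g:R^n\to R^m$ are of class $C^2$.

In 1978, Chow, Mallet-Paret and Yorke [1] developed homotopies that succeed with probability one. Combined homotopies were applied to convex multiobjective programs by Lin, Zhu and Sheng [2] in 2003, and to nonconvex programs with bounded feasible sets by Song and Yao [3] in 2008; see [4] for recent work. In 2012, following work on variational inequalities [5], Xing and Wu [6] treated unbounded convex feasible sets. Their obstruction to convergence is a *weak solution at infinity*. This is a divergent feasible sequence $x^k$, with weights $\lambda^k$, such that

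$$
(\lambda^k)^T\nabla f(x^k)(x-x^k)\ge 0\quad\text{for each feasible } x \text{ and all large } k. \tag{1}
$$

Excluding all such sequences is a strong requirement, since it forces every weighted sum to attain its infimum (Remark 3.1).

Later existence theorems also impose conditions on the whole map $f$ at infinity. In 2019, Kim, Pham and Tuyen [7] obtained Pareto solutions of polynomial problems from a bounded section of the image and Palais–Smale conditions that are uniform in the weights. In 2026, Jiao, Lee and Pham [8] treated convenient polynomial problems that are nondegenerate at infinity.

In this paper we ask which solutions at infinity really have to be excluded in order to obtain a KKT point. Apart from smoothness and a constraint qualification, we assume only that $\max_i f_i$ is bounded below, which is necessary for a weak efficient solution to exist. Every weighted sum may be unbounded below. Theorem 3.1 shows that it suffices to examine one weighted sum at a time, with no uniformity in the weight. Only solutions at infinity with finite weighted value and index at most $p-1$ matter. Even these are harmless if, for each $d$, those of index at most $d$ occur on a set of weights of dimension less than $d$. This cannot be proved by passing to the limit in the weights of a minimizing sequence (Example 3.1).

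The closest earlier results known to us concern global inversion. Nollet and Xavier [9] proved that a local diffeomorphism of $R^n$ is bijective under a Palais–Smale condition on each linear combination of its components, and Balreira [10] gave a topological version. Our proof also uses several known ideas. Fibring a system of inequalities over its multipliers is Agrachev's method for quadrics [11]. The dimension estimate is in the spirit of Sklyarenko's refinement of the Vietoris–Begle theorem [12]. The scalar step uses Struwe's monotonicity argument [13], and index bounds for Palais–Smale sequences go back to Fang and Ghoussoub [14].

Section 2 contains definitions and quoted results. Section 3 proves the alternative, derives existence results for KKT points and weak efficient solutions, and constructs the homotopy.

Throughout, vector inequalities are componentwise, $\nabla f$ and $\nabla g$ are Jacobian matrices, and

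$$
\Omega=\{x:g(x)\le0\},\qquad \Omega^0=\{x:g(x)<0\},\qquad I(x)=\{j:g_j(x)=0\},
$$

$$
\Delta=\Big\{\lambda\in R^p_+:\sum_i\lambda_i=1\Big\},\qquad S(a)=\{x\in\Omega^0:f(x)<a\}\quad(a\in R^p).
$$

## 2. Preliminaries

**Definition 2.1** A point $x\in\Omega$ is a *weak efficient solution* if no $x'\in\Omega$ satisfies $f(x')<f(x)$.

Let $L(x,\lambda,u)=\lambda^Tf(x)+u^Tg(x)$. We call $x\in\Omega$ a *KKT point* of *weight* $\lambda\in\Delta$ and *level* $\lambda^Tf(x)$ if, for some $u\ge0$,

$$
\nabla_xL(x,\lambda,u)=0,\qquad u^Tg(x)=0. \tag{2}
$$

Put $T(x)=\{h:\nabla g_j(x)^Th=0,\ j\in I(x)\}$.

**Definition 2.2** For $\epsilon\ge0$, we write $\operatorname{ind}_\epsilon(x,\lambda,u)\le r$ if there is a subspace $W\subset T(x)$ with $\dim W\ge n-|I(x)|-r$ such that

$$
h^T\nabla_x^2L(x,\lambda,u)h\ge-\epsilon\|h\|^2\qquad(h\in W).
$$

A KKT point has *index at most* $r$ if $\operatorname{ind}_0(x,\lambda,u)\le r$ for some $u\ge0$ satisfying (2).

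When the active gradients are linearly independent, this says that the Hessian has at most $r$ negative eigenvalues on $T(x)$. The general form follows Arutyunov's second-order conditions [15].

Below, $H_*$ is singular homology and $H_c^*$ is sheaf cohomology with compact supports, both over the field $\mathbb F_2$. All spaces are locally closed subsets of Euclidean spaces. Dimension means covering dimension, with $\dim\emptyset=-1$.

**Lemma 2.1** [12,16,17]

1) If $V\subset U$ are open in $R^n$, then $H_c^{n-r}(U\setminus V)\cong H_r(U,V)$.

2) If $Y$ is closed in $X$, then $H_c^*(X\setminus Y)$, $H_c^*(X)$ and $H_c^*(Y)$ form a long exact sequence, which is natural for proper maps of pairs.

3) A continuous map $\pi:X\to Y$ determines sheaves $\mathcal R^j$ on $Y$, with stalks $H_c^j(\pi^{-1}(y))$, and a spectral sequence $H_c^i(Y;\mathcal R^j)\Rightarrow H_c^{i+j}(X)$. In particular, a proper surjection with compact convex fibres induces an isomorphism on $H_c^*$.

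4) On a compact space $Y$, cohomology commutes with directed unions of sheaves. If $Z\subset Y$ is locally closed, the constant sheaf on $Z$ extended by zero has cohomology $H_c^*(Z)$. Moreover, $H_c^d(Z)=0$ for $d>\dim Z$.

**Lemma 2.2** [18] Let $\Phi$ be a $C^2$ function on an open subset of $R^n$, with all sets $\{\Phi\le\gamma\}$ compact. Suppose that $\Phi$ is Morse, that is, its critical points are nondegenerate. If no critical point of index $r$ has its value in $[\gamma_1,\gamma_2]$, then $H_r(\{\Phi<\gamma_2\},\{\Phi<\gamma_1\})=0$.

**Lemma 2.3** (Parametrized Sard Theorem [1]) Let $V\subset R^l$ and $U\subset R^{k+1}$ be open, and let $0$ be a regular value of a $C^2$ map $\varphi:V\times U\to R^k$. Then, for almost all $\alpha\in V$, zero is a regular value of $\varphi(\alpha,\cdot)$.

We use the Mangasarian–Fromovitz condition in the following form:

$$
x\in\Omega,\quad u_j\ge0,\quad \sum_{j\in I(x)}u_j\nabla g_j(x)=0\quad\Longrightarrow\quad u_j=0\ \ (j\in I(x)). \tag{3}
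$$

**Lemma 2.4** Assume (3). Then $\Omega^0$ is dense in $\Omega$. Suppose further that $x^k\to x\in\Omega$, that $u^k\ge0$, that $u_j^k\to0$ for $j\notin I(x)$, and that $\nabla g(x^k)^Tu^k$ is bounded. Then $u^k$ is bounded.

**Proof:** By Gordan's theorem, some direction at $x$ strictly decreases all active constraints, which gives density. If $\|u^k\|\to\infty$ along a subsequence, a cluster point of $u^k/\|u^k\|$ violates (3). $\square$

## 3. Main Results

We first define the solutions at infinity that occur in our alternative.

**Definition 3.1** Fix a centre $x^0\in R^n$. A *solution at infinity of constant weight* $\lambda\in\Delta$ and *level* $c\in R$ is a sequence $x^k\in\Omega$, with $u^k\ge0$ and $t_k>0$, such that

$$
\nabla_xL(x^k,\lambda,u^k)+t_k(x^k-x^0)=0,\qquad (u^k)^Tg(x^k)=0, \tag{4}
$$

$$
\|x^k\|\to\infty,\qquad t_k\|x^k\|^2\to0,\qquad \lambda^Tf(x^k)\to c.
$$

It has *index at most* $r$ if $\operatorname{ind}_{\epsilon_k}(x^k,\lambda,u^k)\le r$ for some $\epsilon_k\to0$.

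The first equation of (4) is the first block of the combined homotopy in [6], with $t=\mu/(1-\mu)$. If the $g_j$ are convex, then for each $x\in\Omega$ and all large $k$,

$$
\lambda^T\nabla f(x^k)(x-x^k)\ge t_k(x^k-x^0)^T(x^k-x)>0.
$$

Thus we obtain a special case of (1), with $\lambda^k\equiv\lambda$. The following example shows how much the two notions differ.

**Example 3.1** Let $p\ge2$ and $\theta\in\{0,1\}$. The variable is $x=(y,z,s,w)$, where $y\in R^p$, $w\in R$, and $z$ and $s$ range over the hyperplanes $\sum z_i=0$ and $\sum s_i=1$ of $R^p$. Put

$$
f_i(x)=y_iz_i+s_i^2+\theta e^{w},\qquad g(x)=\sum_{i=1}^pe^{1-y_i}-1.
$$

Then $g$ is convex, (3) holds, and $y_i>1$ on $\Omega$. Every weighted sum is unbounded below, because $y$ can be chosen so that the numbers $\lambda_iy_i$ are not all equal.

1) *We have $\inf_\Omega\max_if_i=0$, and there is no weak efficient solution.* Either some $z_i>0$, or $z=0$ and some $s_i\ne0$. Hence $\max_if_i>0$ on $\Omega$. On the other hand, let $a\in R^p$ have a positive coordinate, say $a_1$. Take $y_1=2$, $s_1=0$, $z_1=\delta>0$ small, and $z_j=-\delta/(p-1)$ for $j>1$. Then $f(x)<a$ once $-w,y_2,\dots,y_p$ are large.

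2) *Minimizing sequences lead to the wrong weights.* Consider $x^k\in\Omega$, $u^k\ge0$ and $\lambda^k\to\lambda$ with

$$
(1+\|x^k\|)\,\|\nabla_xL(x^k,\lambda^k,u^k)\|\to0. \tag{5}
$$

KKT points, regarded as constant sequences, satisfy (5), and so do the sequences of Definition 3.1. The $z$-derivative gives $\lambda_i^ky_i^k-\lambda_j^ky_j^k\to0$. Since $y_i^k>1$, a constant weight $\lambda^k\equiv\lambda$ must be strictly positive.

Now suppose that $\lambda>0$, whether or not $\lambda^k$ is constant. The $y$-derivative gives

$$
\lambda_i^kz_i^k=u^ke^{1-y_i^k}+o\big((1+\|x^k\|)^{-1}\big).
$$

Since $\sum z_i^k=0$, it follows that $(1+\|x^k\|)z^k\to0$ and $u^ke^{1-y_i^k}\to0$. The remaining derivatives give $\theta e^{w^k}\to0$ and $s_i^k\to\nu/\lambda_i$, where $\nu=(\sum_i\lambda_i^{-1})^{-1}$. Therefore $f_i(x^k)\to\nu^2/\lambda_i^2>0$.

Consequently, if a sequence satisfying (5) minimizes $\max_if_i$, its limit weight lies on the boundary of $\Delta$. Such a weight has neither a KKT point nor a constant-weight solution at infinity.

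3) *Both kinds of solution are needed.* For $\theta=1$ there is no KKT point. For $\theta=0$ there is no constant-weight solution at infinity. Indeed, along such a sequence $w^k=w^0$ by (4), while $z^k$ and $s^k$ are bounded. Hence all $y_i^k\to\infty$, and eventually $u^k=0$. Then (4) gives $z_i^k<0$ for every $i$, which is impossible.

4) *No KKT point or constant-weight solution at infinity has index at most $p-2$.* For $\zeta\in R^p$ with $\sum\zeta_i=0$, let $h$ have $z$-component $\zeta$, $y$-components $(\tau-\zeta_i)/\lambda_i$, and other components zero. Choose $\tau$ so that $\nabla g(x^k)^Th=0$. Then $\tau$ is a weighted mean of the $\zeta_i$, so $\|h\|=O(\|\zeta\|)$ uniformly in $k$. These vectors form a $(p-1)$-dimensional subspace of $T(x^k)$, on which $h^T\nabla_x^2L\,h=(-2+o(1))\|\zeta\|^2$.

**Theorem 3.1** Suppose that:

(A) $\Omega$ is nonempty;

(B) the constraint qualification (3) holds;

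(C) $f$ and $g$ are of class $C^2$;

(D) $v:=\inf_{x\in\Omega}\max_if_i(x)>-\infty$.

Then for every $\varepsilon>0$ there exist $d\in\{0,\dots,p-1\}$ and a locally closed set $Z\subset\Delta$, with $\dim Z\ge d$, having the following property. For every $\lambda\in Z$ and every centre $x^0$, MOP has a KKT point of weight $\lambda$ or a solution at infinity of constant weight $\lambda$, with index at most $d$ and level in $[v,v+\varepsilon)$.

More generally, assume only (A)–(C), and let $a\le b$ satisfy $H_r(S(b),S(a))\ne0$. Then the same conclusion holds with index at most $r+d$ and level in $[\lambda^Ta,\lambda^Tb)$.

The proof rests on two results. The first finds the weights, and the second treats one weighted sum. Sublevel sets of weighted sums are taken in $\Omega^0$.

**Lemma 3.1** Let $a\le b$ and $H_r(S(b),S(a))\ne0$. Then there exist $d\in\{0,\dots,p-1\}$ and a locally closed set $Z\subset\Delta$, with $\dim Z\ge d$, such that

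$$
H_{r+d}\big(\{\lambda^Tf<\lambda^Tb\},\{\lambda^Tf<\lambda^Ta\}\big)\ne0\qquad\text{for all }\lambda\in Z. \tag{6}
$$

**Proof:** For $y\in R^p$, consider the closed subset

$$
E_y=\{(\lambda,x)\in\Delta\times\Omega^0:\lambda^T(f(x)-y)\ge0\}
$$

of $\Delta\times\Omega^0$. Its projection to the second factor is proper, has image $\Omega^0\setminus S(y)$, and has compact convex fibres. It therefore induces an isomorphism on $H_c^*$.

We have $E_b\subset E_a$. Put $E=E_a\setminus E_b$. Lemma 2.1 and the five lemma give

$$
H_c^{n-r}(E)\cong H_c^{n-r}(S(b)\setminus S(a))\cong H_r(S(b),S(a))\ne0.
$$

Now project $E$ to $\Delta$. By the spectral sequence, there is $d\ge0$ such that $H^d(\Delta;\mathcal F)\ne0$, where $\mathcal F=\mathcal R^{n-r-d}$. The fibre of $E$ over $\lambda$ is $\{\lambda^Ta\le\lambda^Tf<\lambda^Tb\}$. By part 1) of Lemma 2.1, the stalk $\mathcal F_\lambda$ is the group in (6).

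The sheaf $\mathcal F$ is the directed union of its subsheaves generated by finitely many local sections. Hence one of these subsheaves, say $\mathcal G$, has $H^d(\Delta;\mathcal G)\ne0$. Filter $\mathcal G$ by adding one generator at a time. By the long exact cohomology sequences, some successive quotient $\mathcal Q$ has $H^d(\Delta;\mathcal Q)\ne0$.

This quotient is generated by one section over an open set $O\subset\Delta$. Let $Z$ be the set of points of $O$ where the germ of that section is nonzero. Then $Z$ is closed in $O$, and $\mathcal Q$ is the constant sheaf $\mathbb F_2$ on $Z$ extended by zero. Thus $H_c^d(Z)\ne0$, which gives $d\le\dim Z\le p-1$. Finally, $\mathcal Q_\lambda$ is a subquotient of $\mathcal F_\lambda$, so (6) holds on $Z$. $\square$

**Theorem 3.2** Assume (A)–(C). Fix $\lambda\in\Delta$ and $x^0\in R^n$, and put $q=\lambda^Tf$. Suppose that $\alpha\le\beta$ and

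$$
H_r(\{q<\beta\},\{q<\alpha\})\ne0.
$$

Then MOP has a KKT point of weight $\lambda$ or a solution at infinity of constant weight $\lambda$, with index at most $r$ and level in $[\alpha,\beta)$.

**Proof:** Let $\xi$ be a relative cycle representing a nonzero class, and let $K\subset\Omega^0$ be its compact support. Choose $\delta>0$ so that $q\le\beta-3\delta$ on $K$ and $q\le\alpha-3\delta$ on the support of $\partial\xi$. Since $[\xi]\ne0$, we have $\alpha\le\beta-3\delta$.

*Step 1. Approximating functions.* Define

$$
B(x)=\sum_{j=1}^m\frac1{-g_j(x)},\qquad \psi(\rho)=\frac{\max\{\rho-\frac12,0\}^3}{1-\rho},\qquad \rho_s(x)=e^{-s}\|x-x^0\|^2.
$$

The function $\psi$ is convex and $C^2$ on $[0,1)$. It vanishes on $[0,\frac12]$, has positive derivative on $(\frac12,1)$, and tends to $+\infty$ at $1$.

Fix an integer $N\ge1$ so large that $\rho_N\le\frac12$ on $K$. For $s\in[N,2N]$, $\eta>0$ and $\|\zeta\|\le\eta e^{-N}$, define on $D_s=\{x\in\Omega^0:\rho_s(x)<1\}$ the function

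$$
\Phi_s(x)=q(x)+\psi(\rho_s(x))+\eta B(x)+\zeta^T(x-x^0)+\eta.
$$

Since $|\zeta^T(x-x^0)|\le\eta$ on $D_s$, we have $\Phi_s\ge q$. The set $D_s$ is bounded and $\Phi_s\to+\infty$ at its boundary, so the sets $\{\Phi_s\le\gamma\}$ are compact. We take $\eta$ so small that $\Phi_s\le q+\delta$ on $K$.

*Step 2. A minimax level.* Call $\gamma\in[\alpha,\beta]$ *admissible* if $[\xi]$ lies in the image of

$$
H_r(\{\Phi_s<\gamma\},\{\Phi_s<\alpha\})\longrightarrow H_r(\{q<\beta\},\{q<\alpha\}).
$$

Admissibility is preserved when $\gamma$ increases. Every $\gamma\in(\beta-2\delta,\beta]$ is admissible, and $\alpha$ is not. Let $c(s)\in[\alpha,\beta-2\delta]$ be the infimum of the admissible values. As $s$ increases, $D_s$ increases and $\Phi_s$ decreases, so $c$ is nonincreasing.

If $\Phi_s$ is Morse, it has a critical point of index $r$ with value $c(s)$. Suppose otherwise. Only finitely many critical points have value at most $\beta$. Hence, for small $\epsilon>0$, none of index $r$ has its value between $\gamma_1=\max\{\alpha,c(s)-\epsilon\}$ and $\gamma_2=c(s)+\epsilon$. By Lemma 2.2 and the exact sequence of a triple, the map

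$$
H_r(\{\Phi_s<\gamma_1\},\{\Phi_s<\alpha\})\longrightarrow H_r(\{\Phi_s<\gamma_2\},\{\Phi_s<\alpha\})
$$

is onto. Then $\gamma_1$ is admissible. This is impossible, since $\gamma_1=\alpha$ or $\gamma_1<c(s)$.

*Step 3. Choice of the radius.* For each $s$, Sard's theorem for $C^1$ maps between spaces of equal dimension shows that $\Phi_s$ is Morse for almost all $\zeta$. The exceptional pairs $(s,\zeta)$ form a $\sigma$-compact set. By Fubini's theorem, we can fix $\zeta$ so that $\Phi_s$ is Morse for almost all $s$.

Monotonicity gives $\int_N^{2N}|c'(s)|\,ds\le\beta-\alpha$. We can therefore choose $s\in(N,2N)$ such that $\Phi_s$ is Morse, $c'(s)$ exists, and $|c'(s)|\le(\beta-\alpha)/N$.

Take $s_i\to s$, with $s_i\ne s$ and $\Phi_{s_i}$ Morse, and let $x_i$ be the critical points supplied by Step 2. The numbers $B(x_i)$ and $\psi(\rho_{s_i}(x_i))$ are bounded, so a subsequence of $x_i$ converges to some $x\in D_s$. This point is critical for $\Phi_s$ and has value $c(s)$. Being nondegenerate, it has index $r$.

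By the implicit function theorem, the $x_i$ eventually lie on a $C^1$ branch of critical points through $x$. Differentiating the critical value along this branch gives $c'(s)=\partial_s\Phi_s(x)$. With $\rho=\rho_s(x)$, we conclude that

$$
\rho\,\psi'(\rho)\le\frac{\beta-\alpha}{N}. \tag{7}
$$

Put $u_j=\eta/g_j(x)^2$ and $t=2e^{-s}\psi'(\rho)$. Then

$$
\nabla_xL(x,\lambda,u)+t(x-x^0)+\zeta=0, \tag{8}
$$

$$
\nabla^2\Phi_s(x)=\nabla_x^2L(x,\lambda,u)+P+\sum_j\frac{2\eta}{|g_j(x)|^3}\nabla g_j(x)\nabla g_j(x)^T, \tag{9}
$$

where $P=tI+4e^{-2s}\psi''(\rho)(x-x^0)(x-x^0)^T$.

*Step 4. Removal of the barrier.* Keep $N$ fixed and let $\eta\to0$, so that also $\zeta\to0$. Along a subsequence, $s$ converges and $x\to x^N\in\Omega$. By (7), $\rho$ converges to a number $\bar\rho_N<1$. Hence $t\to t_N\ge0$ and $P\to P_N$.

For $j\notin I(x^N)$ we have $u_j\to0$. By (8) and Lemma 2.4, we may assume that $u\to u^N$. Then $(x^N,u^N,t_N)$ satisfies (4). Moreover, $\eta B(x)=-u^Tg(x)\to0$, so

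$$
\alpha\le q(x^N)+\psi(\bar\rho_N)\le\beta-2\delta,\qquad t_N\|x^N-x^0\|^2=2\bar\rho_N\psi'(\bar\rho_N)\le\frac{2(\beta-\alpha)}N. \tag{10}
$$

To control the index, intersect the positive spectral subspace of $\nabla^2\Phi_s(x)$ with $\{h:\nabla g_j(x)^Th=0,\ j\in I(x^N)\}$. The intersection has dimension at least $n-r-|I(x^N)|$. Along a further subsequence, these subspaces have constant dimension and converge to a subspace $W\subset T(x^N)$.

In the last sum of (9), the terms with $j\in I(x^N)$ vanish on these subspaces, and the other terms tend to zero. Thus $\nabla_x^2L(x^N,\lambda,u^N)+P_N$ is positive semidefinite on $W$, and

$$
\operatorname{ind}_{\|P_N\|}(x^N,\lambda,u^N)\le r. \tag{11}
$$

*Step 5. The alternative.* Suppose that $t_N=0$ for some $N$. Then $\bar\rho_N\le\frac12$, so $\psi(\bar\rho_N)=0$ and $P_N=0$. By (10) and (11), $x^N$ is the required KKT point.

Otherwise $t_N>0$ and $\bar\rho_N>\frac12$ for all large $N$. Then $\|x^N-x^0\|^2>e^N/2$. By (10), $t_N\|x^N\|^2\to0$ and $\bar\rho_N\to\frac12$. Hence $\psi(\bar\rho_N)\to0$ and $P_N\to0$. A subsequence along which $q(x^N)$ converges is the required solution at infinity. $\square$

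**Proof of Theorem 3.1:** For the general statement, take $d$ and $Z$ from Lemma 3.1. For each $\lambda\in Z$, apply Theorem 3.2 in degree $r+d$, with $\alpha=\lambda^Ta$ and $\beta=\lambda^Tb$.

Under (D), take $a=(v,\dots,v)$ and $b=(v+\varepsilon,\dots,v+\varepsilon)$. Then $S(a)=\emptyset$, while $S(b)\ne\emptyset$ because $\Omega^0$ is dense in $\Omega$. Hence $H_0(S(b),S(a))\ne0$, and the general statement applies with $r=0$. $\square$

**Corollary 3.1** Assume (A)–(C). Suppose that there is a centre $x^0$ such that, for each $d=0,\dots,p-1$, the weights having a constant-weight solution at infinity of index at most $d$ form a set of dimension less than $d$.

1) If (D) holds, then for each $\varepsilon>0$ there is a KKT point of index at most $p-1$ and level in $[v,v+\varepsilon)$.

2) If the $f_i$ are pseudoconvex and the $g_j$ are convex, then a weak efficient solution exists if and only if (D) holds.

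3) Suppose instead that every KKT point of index at most $p-1$ minimizes its weighted sum on $\Omega$. Then a weak efficient solution again exists if and only if (D) holds, and $f(\Omega)+\operatorname{int}R^p_+$ is convex.

**Proof:** The set $Z$ of Theorem 3.1 cannot lie in a set of dimension less than $d$. This proves 1).

If $x^*$ is weak efficient, then $\max_if_i\ge\min_if_i(x^*)$ on $\Omega$, so (D) is necessary. Conversely, let $x$ be a KKT point supplied by 1). In case 2), a feasible $x'$ with $f(x')<f(x)$ would give $\nabla f(x)(x'-x)<0$ and $u^T\nabla g(x)(x'-x)\le0$, contradicting (2). In case 3), $x$ minimizes a weighted sum. In both cases $x$ is weak efficient.

Finally, in case 3), let $a\notin f(\Omega)+\operatorname{int}R_+^p$. Then $S(a)=\emptyset$. Apply Theorem 3.1 with $r=0$ and any $b\ge a$ such that $S(b)\ne\emptyset$. As in 1), we obtain a KKT point of index at most $p-1$ and level at least $\lambda^Ta$. Hence $\lambda^Tf\ge\lambda^Ta$ on $\Omega$. The open half-space $\{y:\lambda^Ty>\lambda^Ta\}$ thus contains $f(\Omega)+\operatorname{int}R_+^p$ and omits $a$. This proves convexity. $\square$

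For some nonconvex problems of arbitrary degree, no hypothesis on solutions at infinity remains.

**Corollary 3.2** Let $\Omega$ be a product of closed intervals with nonempty interiors, possibly unbounded, described by its bound constraints. Let $f_i(x)=\sum_j\varphi_{ij}(x_j)$, where the $\varphi_{ij}$ are polynomials. If (D) holds, then for each $\varepsilon>0$ there is a KKT point of index at most $p-1$ and level in $[v,v+\varepsilon)$.

**Proof:** Suppose that Theorem 3.1 gives a solution at infinity of weight $\lambda$, and put $\varphi_j=\sum_i\lambda_i\varphi_{ij}$. If $|x_j^k|\to\infty$ along a subsequence, then (4) gives $\varphi_j'(x_j^k)\to0$ along it, so $\varphi_j$ is constant.

Thus the coordinates with nonconstant $\varphi_j$ are bounded. Pass to a limit in these coordinates and give the others any feasible values. The result is a KKT point of the same weight and level. The Hessian is diagonal, and every free coordinate with $\varphi_j''<0$ at the limit is free, with $\varphi_j''(x_j^k)<-\epsilon_k$, for large $k$. Hence the index bound is preserved. $\square$

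**Remark 3.1** Let $\Omega$ be convex. If a weighted sum does not attain its infimum, its minimizers on the intersections of $\Omega$ with growing balls diverge and satisfy (1). The absence of weak solutions at infinity in the sense of [6] therefore forces every weighted sum to attain its infimum. In contrast, Example 3.1 with $\theta=0$ satisfies the hypotheses of part 1) of Corollary 3.1, although every weighted sum is unbounded below. It also shows that "KKT point" cannot be replaced by "weak efficient solution" in Theorem 3.1.

**Remark 3.2** Both bounds in Theorem 3.1 are sharp. Given $1\le d\le p-1$, take Example 3.1 with $d+1$ objectives, and let the remaining objectives be new free variables. Every weight having a KKT point or a constant-weight solution at infinity then lies in a $d$-dimensional face of $\Delta$. None of these solutions has index at most $d-1$.

We finally show that a constant weight with an asymptotically stationary sequence can be reached along a homotopy path. As in the Gale–Nikaido–Debreu lemma [19], the weights are adjusted until they balance the resulting objective values.

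Let $p\ge2$, $x^0\in\Omega^0$ and $\eta>0$. With $B$ as above, put

$$
\bar f=f-f(x^0),\qquad \sigma=\sqrt{1+\|x\|^2},\qquad G=\nabla f(x)^T\lambda+\eta e^{-\tau}\nabla B(x).
$$

For $\lambda\in\Delta$, let $X(\tau,\lambda)$ solve

$$
\frac{dx}{d\tau}=-\frac{\sigma^2G}{\sqrt{1+\sigma^2\|G\|^2}},\qquad x(0)=x^0.
$$

Along this trajectory, set

$$
\mathcal E(\tau,\lambda)=\frac{\sigma^2\|G\|^2}{\sqrt{1+\sigma^2\|G\|^2}}+\eta e^{-\tau}B(X)\ge0.
$$

Differentiation gives

$$
\lambda^T\bar f(X(T,\lambda))+\eta e^{-T}B(X(T,\lambda))=\eta B(x^0)-\int_0^T\mathcal E(\tau,\lambda)\,d\tau. \tag{12}
$$

Since $\|dx/d\tau\|\le\sigma$, the trajectory is bounded on bounded time intervals. By (12), so is $B(X)$. Hence $X$ exists in $\Omega^0$ for all $\tau\ge0$.

For $\lambda,\lambda^0$ in the relative interior $\Delta^0$ of $\Delta$ and $\mu\in(0,1]$, put $T=(1-\mu)/\mu$ and define

$$
\mathcal H_i(\lambda,\mu)=\mu\log\frac{\lambda_i\lambda_p^0}{\lambda_p\lambda_i^0}-(1-\mu)(\bar f_i-\bar f_p)(X(T,\lambda)),\qquad i=1,\dots,p-1. \tag{13}
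$$

**Theorem 3.3** Assume (A) and (B), and let $f$ and $g$ be $C^3$. For almost all $\lambda^0\in\Delta^0$, the set $\mathcal H^{-1}(0)$ contains a $C^2$ curve $\Gamma$ that starts from $(\lambda^0,1)$ and along which $\mu\to0$. At its points with $\mu<1$,

$$
\max_i\bar f_i(X(T,\lambda))\le\eta B(x^0)+\frac\kappa T-\int_0^T\mathcal E(\tau,\lambda)\,d\tau,\qquad \kappa=-\log\min_i\lambda_i^0. \tag{14}
$$

Assume also (D), and let $(\lambda^*,0)$ be any limit point of $\Gamma$. Then there exist $\tau_k\to\infty$ and $u^k\ge0$ such that, for $x^k=X(\tau_k,\lambda^*)$, the values $(\lambda^*)^Tf(x^k)$ converge and

$$
(1+\|x^k\|)\,\|\nabla_xL(x^k,\lambda^*,u^k)\|\to0,\qquad (u^k)^Tg(x^k)\to0. \tag{15}
$$

Every cluster point of $\{x^k\}$ is a KKT point of weight $\lambda^*$.

**Proof:** The map (13) is $C^2$, and its derivative with respect to $\lambda^0$ is invertible. By Lemma 2.3, zero is a regular value for almost all $\lambda^0$. At $\mu=1$ the only zero is $\lambda^0$, and $\partial_\lambda\mathcal H$ is invertible there. The zero set is therefore a one-dimensional manifold with exactly one boundary point. The component $\Gamma$ containing that point is a half-open interval.

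At any zero, with $\bar f$ evaluated at $X(T,\lambda)$,

$$
\lambda_i=\frac{\lambda_i^0e^{T\bar f_i}}{\sum_j\lambda_j^0e^{T\bar f_j}}. \tag{16}
$$

Hence, for each $\mu_0>0$, the zeros with $\mu\ge\mu_0$ form a compact subset of $\Delta^0\times(0,1]$. It follows that $\mu\to0$ along $\Gamma$. From (16) and the nonnegativity of relative entropy,

$$
T\max_i\bar f_i-\kappa\le\log\sum_j\lambda_j^0e^{T\bar f_j}=T\lambda^T\bar f-\sum_i\lambda_i\log\frac{\lambda_i}{\lambda_i^0}\le T\lambda^T\bar f.
$$

Together with (12), this proves (14).

Under (D), the left side of (14) is bounded below. Thus there is a constant $M$ such that $\int_0^T\mathcal E(\tau,\lambda)\,d\tau\le M$ at all points of $\Gamma$ with $T\ge1$. Restrict the integral to a fixed interval $[0,T_0]$, let $(\lambda,\mu)\to(\lambda^*,0)$, and then let $T_0\to\infty$. We obtain

$$
\int_0^\infty\mathcal E(\tau,\lambda^*)\,d\tau\le M.
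$$

Choose $\tau_k\to\infty$ with $\mathcal E(\tau_k,\lambda^*)\to0$, and put $u_j^k=\eta e^{-\tau_k}/g_j(x^k)^2$. This gives (15), and (12) shows that the weighted values converge. At a cluster point, Lemma 2.4 lets us pass to the limit in (15) and obtain (2). $\square$

## 4. Conclusion

For $C^2$ problems satisfying the Mangasarian–Fromovitz condition, a lower bound on $\max_if_i$ forces a KKT point or a solution at infinity of constant weight and finite level. For some $d\le p-1$, such solutions have index at most $d$ and occur on a set of weights of dimension at least $d$. Conditions at infinity can therefore be checked for each weighted sum separately, and small sets of exceptional weights can be ignored as in Corollary 3.1.

In general the conclusion concerns KKT points, and Example 3.1 shows that this restriction is unavoidable. Theorem 3.3 locates a suitable weight for $C^3$ data. It does not assert an index bound, a complexity bound, or convergence of $X(T,\lambda)$ along the path.
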